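# Anytime Truthful Mechanisms with Unknown Agent Values: Exact Limits on Welfare under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated mechanisms that learn agents' values from rewards which the agents themselves report. Kandasamy, Gonzalez, Jordan and Stoica asked what asymptotic truthfulness costs in this setting, and suggested that it rules out $\sqrt T$ welfare regret. We show that when the horizon is unknown and agents may react to their own past allocations, it rules out sublinear regret, whatever the prices. We then determine how much welfare can be retained. When $n$ agents share a public outcome, every asymptotically truthful mechanism is, in the limit, a lottery over rules that each listen to one agent. Consequently the best fraction of the optimal welfare that can be guaranteed in all markets is $1/n$. For a single item, the best fraction is exactly $2/3$ for every $n\ge2$. If the winner of each round is announced, it falls to exactly $(2n-1)/n^2$ for $n\ge3$. The matching single-item mechanisms limit the gain from lying to $\tilde O(n^{1/3}T^{2/3})$ against arbitrary opponents.

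## 1 Introduction

A mechanism is truthful in dominant strategies if honesty is best for each agent whatever the others do. When agents know their values, the VCG mechanism combines this property with optimal welfare. In many markets, however, values are discovered through use. An advertiser learns what a slot is worth only by occupying it many times, and the publisher must allocate the slot in the meantime.

Kandasamy et al. (2023) formalised this problem. Their algorithm VCG-Learn does not need to know the horizon. For its explore-then-commit version, they bound both the welfare regret and the gain from lying by $\tilde O(T^{2/3})$, and the latter bound is stated for arbitrary behaviour of the other agents. Its proof holds the others' reports fixed while one agent deviates. Their model, however, lets reports depend on past allocations, and allocations reveal something about other people's reports.

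To see that this matters, run that version with one item and two agents. Agent 1 has Bernoulli$(1/2)$ rewards. Agent 2 reports $1/2$ the first time she has the item. Afterwards she always reports 1 for the item if she won the first exploitation round, and 0 if she lost it. That round goes to agent 1 exactly when agent 1's first report is 1. Agent 1 then gets the item almost always at a vanishing price, and otherwise she almost never gets it. Honesty earns her $T/4+o(T)$ in expectation, while falsifying one report earns $T/2+o(T)$.

One might hope to repair this by testing reports for consistency, by disguising the allocations, or by compensating victims with money. We determine how far any repair can go.

**Setting:** On each round the mechanism picks an outcome and prices, and each agent reports a reward. The mechanism is *anytime*: it is not told $T$. We require only that each fixed deviation gains $o(T)$ against each fixed profile of opposing strategies. We ask for the largest fraction $\rho^\star$ of the optimal welfare that can be guaranteed in the long run.

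| Market | Optimal fraction $\rho^\star$ | Hardness | Mechanism |
|---|---|---|---|
| Public choice, more than $n(L-1)$ outcomes | between $1/n$ and $1/n+1/L$ | Theorem 1 | Proposition 6 |
| Single item, $n\ge2$ | $2/3$ | Theorem 2 | Theorems 4, 5 |
| Single item, winner announced, $n\ge2$ | $\min\{2/3,\,(2n-1)/n^2\}$ | Theorem 3 | Theorems 4, 5 |

*Table 1: Long-run welfare of anytime, asymptotically truthful mechanisms.*

**Our Contributions:**

1. For public choices, we prove a random dictatorship theorem that holds even though money is available. It implies that the worst-case regret can be arbitrarily close to $(n-1)T$.
2. For a single item, we prove the upper limits in Table 1. These allow randomisation and prices of any size and sign, and they do not assume individual rationality.
3. We give mechanisms that meet these limits. They never pay the agents and are asymptotically individually rational.

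Sections 2 and 3 cover earlier work and the model. Section 4 states the hardness results, and Sections 5 and 6 give the algorithm and its guarantees. The proofs are in Sections 7 and 8.

## 2 Related Work

Nazerzadeh et al. (2008) studied a single-item mechanism that learns from self-reported rewards. Kandasamy et al. (2023) treated general markets. They proved an $\Omega(T^{2/3})$ lower bound on the largest of the welfare, agent and seller regrets, which S. Qiu et al. (2022) extended to Markov decision processes. These bounds come from estimating VCG prices and do not use incentives. In pay-per-click auctions, deterministic truthfulness forces $T^{2/3}$ regret (Babaioff et al., 2014; Devanur and Kakade, 2009), while randomisation permits $\sqrt T$ welfare regret (Babaioff et al., 2015). Agents there bid only once, so they cannot react to one another. Efficient dynamic mechanisms with repeated reports are known under weaker equilibrium notions (Bergemann and Välimäki, 2010; Athey and Segal, 2013).

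The closest work in technique concerns the communication cost of dominant strategies (Rubinstein et al., 2021; Dobzinski et al., 2022; F. Qiu, 2026). We borrow its central device: opponents choose their continuation according to what they have seen (see Lemma 2.3 of Dobzinski et al.). In those papers agents know their values, messages are public, and hardness comes from limited communication. A single item poses no difficulty there. Here the obstacle is that no finite number of rewards determines a value. Moreover, opponents see only noisy traces of a report, which the mechanism is free to randomise. Mackenzie and Zhou (2022) give conditions under which dynamic mechanisms do have dominant strategies when agents know their preferences.

Theorem 1 resembles the theorem of Gibbard (1977) on randomised voting without money, although the proofs differ. We also use the monotonicity inequality for truthful mechanisms (Rochet, 1987), and the common part of a family of probability measures, an idea that goes back to Doeblin.

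## 3 Problem Description

### 3.1 A brief review of the model

We use the model of Kandasamy et al. (2023), with no seller costs and with all agents participating by rewards. There are $n\ge2$ agents and a finite set $\Omega$ of outcomes. Outcome $\omega$ gives agent $i$ the allocation $s_i(\omega)$ in a finite set $\mathcal S$. This set may contain a null allocation $\bot$, whose value and reward are zero. Write $\mathcal S_+=\mathcal S\setminus\{\bot\}$. Agent $i$ has values $v_i\in[0,1]^{\mathcal S_+}$. The welfare is $V(\omega)=\sum_iv_i(s_i(\omega))$, and $V^\star=\max_\omega V(\omega)$.

On round $t=1,2,\dots$, the mechanism uses past reports and private coins to choose an outcome $\omega_t$ and prices $p_{it}$. We assume only that prices are integrable under every strategy profile. Agent $i$ sees her allocation, her price and a reward, and then reports a number. Rewards are independent draws from fixed $\sigma$ sub-Gaussian distributions with means $v_i(s)$, where $\sigma>0$ is known. An *instance* specifies these distributions.

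A *strategy* determines each report from the agent's own observations so far and a private random seed. Since agents remember their histories, this is equivalent to randomising round by round. The *truthful* strategy reports each reward unchanged. The utility of agent $i$ is $\sum_{t\le T}(v_i(s_i(\omega_t))-p_{it})$. We write it as $U_{iT}$ when she is truthful and as $U^\pi_{iT}$ when she follows $\pi$.

**Example 1 (Public choice).** Here $\mathcal S=\mathcal S_+=\Omega$ and $s_i(\omega)=\omega$, as when all customers share one configuration of a service. The lower bound of Kandasamy et al. uses such a market.

**Example 2 (Single item).** Here $\Omega=\{0,1,\dots,n\}$. Outcome $i\ge1$ gives the item to agent $i$ and $\bot$ to the others, and outcome 0 leaves it unsold. Each $v_i$ is a scalar. In the *private* version, an agent sees only whether she won. In the *announced* version, strategies may also depend on the outcomes so far.

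### 3.2 Truthfulness and long-run welfare

A mechanism is *asymptotically truthful* if, for every instance, agent $i$, strategy $\pi$, and profile of strategies of the others,
$$\limsup_{T\to\infty}\ \tfrac1T\,\mathbb E[U^\pi_{iT}-U_{iT}]\le0. \tag{1}$$
No rate or uniformity is required.

Let $W_T=\frac1T\sum_{t\le T}\mathbb E V(\omega_t)$ when everyone is truthful. The expected welfare regret is $R_T=T(V^\star-W_T)$. For $\rho\in[0,1]$ and $\epsilon\ge0$, a mechanism is *$(\rho,\epsilon)$-efficient* if, on every instance,
$$\liminf_{T\to\infty}W_T\ge\rho V^\star-\epsilon .$$
Sublinear regret is the same as $(1,0)$-efficiency. The *optimal fraction* $\rho^\star$ of a market is the supremum of those $\rho$ such that, for every $\epsilon>0$, some asymptotically truthful mechanism is $(\rho,\epsilon)$-efficient.

## 4 Hardness Results

Throughout this section the mechanism is asymptotically truthful and rewards are Gaussian with variance $\sigma^2$. We use only that these distributions are mutually absolutely continuous, so Bernoulli rewards with means in $(0,1)$ would also serve.

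To avoid ties, we average over values. A *type* is a probability distribution on $\Theta=(0,1)^{\mathcal S_+}$ that has a density. Its support can be arbitrarily small. For a profile of types $\mathbf v$, draw each agent's values independently from her type and let everyone be truthful. Let $x_T(\omega\mid\mathbf v)$ be the expected fraction of the first $T$ rounds with outcome $\omega$.

**Theorem 1.** *Consider a public choice market.*

**1.** *Let $\mathcal A_1,\dots,\mathcal A_n$ be finite sets of types, and let $x$ be any limit point of $(x_T)$ on $\prod_i\mathcal A_i$. There are weights $\lambda_i\ge0$ summing to one, and distributions $d_i(\cdot\mid\mathbf a)$ on $\Omega$ for $\mathbf a\in\mathcal A_i$, such that*
$$x(\omega\mid\mathbf v)=\sum_{i=1}^n\lambda_i\,d_i(\omega\mid\mathbf v_i)\qquad\text{for all }\omega,\mathbf v.$$

**2.** *Let $L\ge1$ be an integer with $|\Omega|>n(L-1)$. For every $\delta>0$ there is an instance with*
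$$V^\star\ge n-\delta,\qquad \liminf_T W_T\le1+\frac{n-1}{L}+\delta .$$
*In particular, $\rho^\star\le1/n+1/L$.*

The weights do not depend on the values. The mechanism therefore cannot give more say to an agent who cares more, which is the purpose of VCG prices. With a single item the restriction is milder.

**Theorem 2.** *Consider a single item, and fix the types of agents $3,\dots,n$. For all types $\mathbf a,\mathbf a'$ of agent 1 and $\mathbf b,\mathbf b'$ of agent 2,*
$$\limsup_T\ \big[x_T(2\mid\mathbf a',\mathbf b)+x_T(1\mid\mathbf a,\mathbf b)+x_T(2\mid\mathbf a,\mathbf b')\big]\le2. \tag{2}$$
*Consequently, $(\rho,\epsilon)$-efficiency implies $\rho\le\frac23+4\epsilon^{1/3}$. Moreover, the supremum of $\limsup_T R_T/T$ over instances is at least $1/9$.*

When $\mathbf a'<\mathbf b<\mathbf a<\mathbf b'$, an efficient mechanism would make the sum in (2) tend to 3.

**Theorem 3.** *Consider a single item with the winner announced, and let $\rho_n=\min\{2/3,(2n-1)/n^2\}$. Then $(\rho,\epsilon)$-efficiency implies $\rho\le\rho_n+4\epsilon^{1/3}$.*

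**Proof sketch:** Any finite run of reports could come from an honest but unlucky agent. So an agent's long-run allocation cannot depend on how she began, even when opponents react to it. Hence the effect of an opponent's reaction after a given history must be the same for all of her beginnings. That effect is therefore bounded by the smallest probability she can give to the history. The sum of these smallest probabilities decreases with time and so converges. Once it has nearly converged, she has almost no control over what opponents see on this common part. Thus opponents can affect her only where she cannot affect them. Lemma 8 makes this precise, and all three theorems follow from it.

## 5 Algorithm

We now describe a single-item mechanism. It names a provisional winner after a burn-in. Since the burn-in can be wrong, a loser must be able to recover later everything she would have received as the winner. The mechanism reserves some probability for this. It also ensures that anyone able to cancel an agent's claim has seen nothing that depends on that agent's reports. The exploration schedule is adapted from VCG-Learn, and rounding to a randomly shifted grid is a standard device.

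Given $\epsilon\in(0,1)$, set
$$\gamma=\frac\epsilon4,\qquad\kappa=\frac{\gamma\epsilon}{8n},\qquad N=\Big\lceil\frac{2\sigma^2}{\kappa^2}\log\frac{8n}{\epsilon}\Big\rceil .$$

> **Algorithm 1**
>
> 1. Give the item to each agent for $N$ rounds, free of charge and in a fixed order.
> 2. Draw $\xi$ uniformly from $[0,\gamma)$. Clip agent $i$'s mean report for the item to $[0,1]$, and round it up to the grid $\xi+\gamma\mathbb Z$. Call the result $c_i$.
> 3. Rank agents by decreasing $c_i$, with ties going to the smaller index. The first is the *leader* $w$. Let $r(i)$ be the first agent other than $i$, and set
> $$P_i=\max\{0,\ c_{r(i)}-\gamma\,\mathbb 1(i<r(i))\}.$$
> 4. Draw tickets once, as described below.
> 5. For brackets $q=1,2,\dots$:
>    - Give the item to each agent once, free of charge and in a fixed order.
>    - Let $\ell_{iq}$ be the mean of agent $i$'s $q$ reports from her free rounds in Step 5, minus $\sigma\sqrt{2\log(8nq^2/\epsilon)/q}$.
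>    - If $\ell_{iq}>c_i$, *flag* agent $i$ permanently. Say that she *demands* in this bracket if $\ell_{iq}>P_i$.
>    - Run $n\lceil\sqrt q\rceil$ *selling rounds* according to the tickets, ignoring the reports.

Each ticket has a holder and a *watch list*, and it is *valid* while nobody on that list is flagged. In a selling round, a valid *paid* ticket gives its holder $i$ the item at price $P_i$ if she demands. A valid *free* ticket gives her the item at no charge. If no ticket applies, the item is unsold. Nobody else pays. The grid, tickets and flags are not disclosed.

There are two kinds of ticket for a holder $i$:

| | Ticket A | Ticket B |
|---|---|---|
| Private | paid; watches everyone except $i$ and $r(i)$ | paid; watches everyone except $i$ |
| Announced | paid; watches nobody | free; watches everyone except $i$ |

In the private version, and in the announced version with $n=2$, choose one of three draws uniformly:

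- (I) The leader gets A.
- (II) The leader gets B, and every other agent gets A.
- (III) Every agent except the leader gets B.

In the announced version with $n\ge3$, give A to a uniformly random agent $o$. If $o\ne w$, also issue one B. It goes to $w$ with probability $1/n$, and otherwise to a uniformly random agent outside $\{o,w\}$.

Lemma 10 shows that two tickets never claim the item at once.

## 6 Main Results for Algorithm 1

### 6.1 Asymptotic truthfulness and individual rationality

**Theorem 4.** *In both versions, for every instance, agent $i$, strategy $\pi$, strategies of the others, and $T\ge1$,*
$$\mathbb E[U^\pi_{iT}-U_{iT}]\le\Gamma_T,\qquad\mathbb E[U_{iT}]\ge-\Gamma_T,\qquad\text{where }\ \Gamma_T=7\sigma n^{1/3}T^{2/3}\sqrt{\log(8nT^2/\epsilon)}.$$

This is the rate stated for VCG-Learn in this market, and here it holds against reacting opponents.

**Proof sketch:** An agent cannot change her price, her chance of holding either ticket, or the time at which that ticket expires. She controls only whether she buys, and honest reports make that choice almost optimally.

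### 6.2 Bounding the welfare

**Theorem 5.** *Algorithm 1 is $(2/3,\epsilon)$-efficient in the private version and $(\rho_n,\epsilon)$-efficient in the announced version.*

Together with Theorems 2–4, this gives the last two rows of Table 1. The first row is met by a random dictator.

**Proposition 6.** *Every market has an asymptotically truthful, $(1/n,0)$-efficient mechanism that charges nothing.*

### 6.3 Discussion

The hardness results need three things together: an unknown horizon, a gain that is $o(T)$, and opponents who may react. Against opponents whose reports are fixed, the analysis of Kandasamy et al. is unaffected by our results. So is their asymptotic Nash guarantee.

For the other two, consider exploring once and then applying VCG to the estimates forever. Every report that is used is made before anyone can react. If each honest agent's estimates have expected maximum error at most $e$, then on each later round lying gains at most $2e$ and the welfare loss is at most $2ne$. With $T$ known, this gives $\tilde O(T^{2/3})$ for both quantities. With $T$ unknown, both can be made at most $\delta T+O(1)$ for any fixed $\delta>0$. Our results show that no doubling trick, nor any other method, turns these into anytime $o(T)$ guarantees.

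## 7 Proofs of Results in Section 4

**Notation:** For a strategy profile $\tau$ and $E\subseteq\Omega$, let $x_T(E\mid\tau)=\frac1T\sum_{t\le T}\mathbb P_\tau(\omega_t\in E)$. All $o(1)$ terms refer to $T\to\infty$ with everything else fixed.

A *script* divides the rounds into finitely many consecutive intervals and assigns a type to each. The type of the last, infinite interval is its *final type*. An agent follows a script by preparing a table $(Y_t(s))_{t\ge1,s\in\mathcal S_+}$. For each interval she independently draws $a\in\Theta$ from its type, and fills the rows of that interval with independent $\mathcal N(a(s),\sigma^2)$ entries. On round $t$ she reports the entry for her allocation, or 0 for $\bot$.

We identify a type with the script that has one interval. It produces the same law of reports as an honest agent with values drawn from that type. The script $\alpha\triangleright_t\mathbf a$ follows $\alpha$ up to round $t$ and then starts a final interval of type $\mathbf a$. On profiles, $\triangleright_t$ acts agent by agent.

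### 7.1 The mechanism must forget an agent's early reports

**Lemma 7.** *Fix an agent $i$, and the values and strategies $\tau$ of the others. If scripts $\alpha,\alpha'$ have the same final type, then for every $s\in\mathcal S$,*
$$x_T(s_i^{-1}(s)\mid\alpha,\tau)-x_T(s_i^{-1}(s)\mid\alpha',\tau)\to0 .$$

**Proof.** Choose $t$ in the final interval of both scripts. For a law $\mu$ on $\mathbb R^{t\times\mathcal S_+}$ and $a\in\Theta$, let $[\mu,a]$ be the strategy that draws the first $t$ rows from $\mu$ and, independently, fills later rows with $\mathcal N(a(s),\sigma^2)$ entries. Let $f_T(\mu,a)\in[0,1]^{\mathcal S_+}$ be agent $i$'s expected allocation frequencies under this strategy, and let $p_T(\mu,a)$ be her expected average price. Both are affine in $\mu$, and neither depends on her true values. Honesty with values $a$ is equivalent to $[\nu_a,a]$, where $\nu_a$ is a product of Gaussians.

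We claim that whenever $\mu\ll\nu_a$ and $\mu'\ll\nu_{a'}$,
$$\limsup_T\ \langle a-a',\ f_T(\mu',a')-f_T(\mu,a)\rangle\le0. \tag{3}$$

First suppose that $c\mu\le\nu_a$ and $c\mu'\le\nu_{a'}$ for some $c\in(0,1)$. Write $\nu_a=c\mu+(1-c)\mu''$. An agent with values $a$ can play $[\mu',a']$ with probability $c$ and $[\mu'',a]$ otherwise. Applying (1) to this deviation and dividing by $c$ gives
$$\langle a,\ f_T(\mu',a')-f_T(\mu,a)\rangle-p_T(\mu',a')+p_T(\mu,a)\le o(1).$$
Adding the symmetric inequality for values $a'$ cancels the prices and gives (3).

In general, condition $\mu$ and $\mu'$ on their densities with respect to $\nu_a$ and $\nu_{a'}$ being at most a large constant. The previous case then applies. The conditioning changes each law arbitrarily little in total variation, and so changes $f_T$ arbitrarily little, uniformly in $T$. This proves (3).

Fix $s\in\mathcal S_+$. Let $\phi$ be the density of the common final type, extended by zero outside $\Theta$. Conditionally on the final interval drawing $a$, each script has the form $[\mu,a]$ with $\mu\ll\nu_a$. Let $F_T(a)$ and $F'_T(a)$ be the conditional frequencies of $s$ under $\alpha$ and $\alpha'$. Let $e_s$ be the unit vector for $s$, and let $\eta>0$. By (3),
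$$\liminf_T\,[F_T(a)-F_T'(a-\eta e_s)]\ge0\qquad\text{for all }a\in\Theta\text{ with }a(s)>\eta.$$
These functions lie in $[0,1]$. Fatou's lemma and a change of variables give
$$\int_\Theta\phi F_T\ \ge\ \int_\Theta\phi(a+\eta e_s)F'_T(a)\,da-o(1)\ \ge\ \int_\Theta\phi F'_T-\|\phi(\cdot+\eta e_s)-\phi\|_1-o(1).$$
The norm tends to zero as $\eta\to0$. Exchanging $\alpha$ and $\alpha'$ proves the lemma for $s\in\mathcal S_+$. The case $s=\bot$ follows because frequencies sum to one. ∎

### 7.2 Bounding the effect of a reaction

Fix an agent $i$, a set $J$ of other agents, and a map $z$ from $\Omega$ to a finite set $\mathcal Z$. Suppose every member of $J$ observes $Z_t=z(\omega_t)$ on each round. For a profile $\beta$ of scripts for the agents other than $i$, and for $h\in\mathcal Z^t$, define
$$m_\beta(h)=\inf_\alpha\ \mathbb P_{\alpha,\beta}(Z_{1:t}=h),\qquad M_t(\beta)=\sum_{h\in\mathcal Z^t}m_\beta(h).$$
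The infimum is over all scripts of agent $i$. Inside probabilities we abbreviate the event $Z_{1:t}=h$ to $h$. For every script $\alpha$, every $k\ge t$ and every $B\subseteq\mathcal Z$,
$$\mathbb P_{\alpha,\beta}(h,\ Z_k\in B)\ \ge\sum_{g\in\mathcal Z^k:\ g_{1:t}=h,\ g_k\in B}m_\beta(g). \tag{4}$$
Taking $B=\mathcal Z$, then the infimum over $\alpha$, and then the sum over $h$ shows that $M_t(\beta)\in[0,1]$ is non-increasing in $t$. Call its limit $M_\infty(\beta)$. Also define
$$y_T(B\mid\beta)=\frac1T\sum_{k\le T}\ \sum_{g\in\mathcal Z^k:\ g_k\in B}m_\beta(g).$$
By the definition of $m_\beta$,
$$y_T(B\mid\beta)\le x_T(z^{-1}(B)\mid\alpha,\beta)\quad\text{for every script }\alpha. \tag{5}$$

Say that $\beta$ and $\beta'$ *fork at $t$* if they are equal outside $J$ and, for each member of $J$, have the same intervals and types on rounds $1,\dots,t$. Each member of $J$ can then draw her two tables with identical first $t$ rows.

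**Lemma 8.** *Let $\beta,\beta'$ fork at $t$. Let $E=s_i^{-1}(s)$ for some $s\in\mathcal S$, and let $B,C\subseteq\mathcal Z$ satisfy $z^{-1}(C)\subseteq E\subseteq z^{-1}(B)$. For every type $\mathbf a$ of agent $i$,*
$$x_T(E\mid\mathbf a,\beta)-x_T(E\mid\mathbf a,\beta')\ \le\ y_T(B\mid\beta)-y_T(C\mid\beta')+M_t(\beta)-M_\infty(\beta)+o(1).$$

**Proof.** For $h\in\mathcal Z^t$, define opposing strategies $\tau_h$ as follows. Each member of $J$ draws both her tables, with identical first $t$ rows. After round $t$ she uses her $\beta'$ table if $Z_{1:t}=h$, and her $\beta$ table otherwise. The remaining opponents follow $\beta$. These strategies use only the agents' own observations.

The run under $\tau_h$ agrees with the run under $\beta'$ on the event $h$, and with the run under $\beta$ off it. So for every script $\alpha$,
$$x_T(E\mid\alpha,\beta)-x_T(E\mid\alpha,\tau_h)=\Delta_T(\alpha,h),$$
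where
$$\Delta_T(\alpha,h)=\frac1T\sum_{k\le T}\big[\mathbb P_{\alpha,\beta}(h,\omega_k\in E)-\mathbb P_{\alpha,\beta'}(h,\omega_k\in E)\big].$$

Fix $\eta>0$. For each $h$, choose a script $\alpha_h$ with $\mathbb P_{\alpha_h,\beta}(h)\le m_\beta(h)+\eta|\mathcal Z|^{-t}$. Replacing $\alpha_h$ by $\alpha_h\triangleright_t\mathbf a$ does not change this probability, so we may assume its final type is $\mathbf a$. Lemma 7, applied against $\beta$ and against $\tau_h$, gives $\Delta_T(\mathbf a,h)=\Delta_T(\alpha_h,h)+o(1)$. Summing over the finitely many $h$,
$$x_T(E\mid\mathbf a,\beta)-x_T(E\mid\mathbf a,\beta')=\sum_h\Delta_T(\alpha_h,h)+o(1). \tag{6}$$

Let $k\ge t$. Since $E\subseteq z^{-1}(B)$, inequality (4) gives
$$\begin{aligned}
\sum_h\mathbb P_{\alpha_h,\beta}(h,\omega_k\in E)&\le\sum_h\big[\mathbb P_{\alpha_h,\beta}(h)-\mathbb P_{\alpha_h,\beta}(h,Z_k\notin B)\big]\\
&\le M_t(\beta)+\eta-\sum_{g\in\mathcal Z^k:\,g_k\notin B}m_\beta(g)\\
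&=M_t(\beta)-M_k(\beta)+\eta+\sum_{g\in\mathcal Z^k:\,g_k\in B}m_\beta(g).
\end{aligned}$$
Since $z^{-1}(C)\subseteq E$, inequality (4) for $\beta'$ gives
$$\sum_h\mathbb P_{\alpha_h,\beta'}(h,\omega_k\in E)\ge\sum_{g\in\mathcal Z^k:\,g_k\in C}m_{\beta'}(g).$$
Substitute both bounds into (6) and use $M_k(\beta)\ge M_\infty(\beta)$. The rounds $k<t$ contribute $o(1)$. As $\eta$ was arbitrary, the lemma follows. ∎

### 7.3 Proof of Theorem 1

**Part 1.** Fix $i$, let $J$ contain all other agents, and let $z(\omega)=\omega$. Let $\mathbf b,\mathbf b'$ be type profiles for $J$, and let $\eta>0$. Put $M_*=\inf_{\beta,t}M_t(\beta)$, and choose $\beta^0$ and $t$ with $M_t(\beta^0)\le M_*+\eta$.

The profiles $\beta=\beta^0\triangleright_t\mathbf b$ and $\beta'=\beta^0\triangleright_t\mathbf b'$ fork at $t$. Both have $M_t=M_t(\beta^0)$ and $M_\infty\ge M_*$. Apply Lemma 8 with $B=C=E=\{\omega\}$, and again with $\beta,\beta'$ exchanged. For every type $\mathbf a$ we obtain
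$$\Big|x_T(\omega\mid\mathbf a,\beta)-x_T(\omega\mid\mathbf a,\beta')-\big(y_T(\omega\mid\beta)-y_T(\omega\mid\beta')\big)\Big|\le\eta+o(1).$$

Every agent's allocation is the whole outcome. So Lemma 7, applied to each member of $J$ in turn, lets us replace $\beta,\beta'$ by $\mathbf b,\mathbf b'$ in the two $x_T$ terms. The $y_T$ terms do not depend on $\mathbf a$. Comparing two types $\mathbf a,\mathbf a'$ and letting $\eta\to0$ gives
$$x_T(\omega\mid\mathbf a,\mathbf b)-x_T(\omega\mid\mathbf a',\mathbf b)-x_T(\omega\mid\mathbf a,\mathbf b')+x_T(\omega\mid\mathbf a',\mathbf b')\to0 .$$

Thus, under $x$, the effect of changing one agent's type does not depend on the other types. Fix a profile $\mathbf u\in\prod_i\mathcal A_i$ and change its coordinates one at a time. This gives functions $\varphi_i$ with
$$x(\omega\mid\mathbf v)=x(\omega\mid\mathbf u)+\sum_i\varphi_i(\omega\mid\mathbf v_i),\qquad\sum_\omega\varphi_i(\omega\mid\mathbf v_i)=0 .$$
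Define
$$\psi_i(\omega\mid\mathbf v_i)=\varphi_i(\omega\mid\mathbf v_i)-\min_{\mathbf a\in\mathcal A_i}\varphi_i(\omega\mid\mathbf a)+\frac1n\min_{\mathbf v'}x(\omega\mid\mathbf v')\ \ge0 .$$
The last minimum equals $x(\omega\mid\mathbf u)+\sum_j\min_{\mathbf a\in\mathcal A_j}\varphi_j(\omega\mid\mathbf a)$, so $x=\sum_i\psi_i$. The mass $\lambda_i=\sum_\omega\psi_i(\omega\mid\mathbf v_i)$ does not depend on $\mathbf v_i$, and these masses sum to one. Take $d_i=\psi_i/\lambda_i$, with $d_i$ arbitrary if $\lambda_i=0$.

**Part 2.** We may assume $\delta<1$. Put $\eta=\delta/n$. For $F\subseteq\Omega$ of size $L$, let $\mathbf a_F$ be uniform on the value vectors that lie in $(1-\eta,1)$ on $F$ and in $(0,\eta)$ elsewhere. Apply Part 1 to a limit point on these types.

Choose uniformly an outcome $\omega^\circ$ and $n$ disjoint subsets of $\Omega\setminus\{\omega^\circ\}$ of size $L-1$. Add $\omega^\circ$ to each subset to obtain $F_1,\dots,F_n$. Given $F_i$, the outcome $\omega^\circ$ is uniform on $F_i$, so $\mathbb E\,d_i(\omega^\circ\mid\mathbf a_{F_i})\le1/L$. Hence some choice of the sets has $x(\omega^\circ\mid\mathbf a_{F_1},\dots,\mathbf a_{F_n})\le1/L$.

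For values drawn from this profile, $n-\delta\le V(\omega^\circ)\le n$, and every other outcome has welfare at most $1+\delta$. The average of $W_T$ over these values therefore has lower limit at most $1+\delta+(n-1)/L$. By Fatou's lemma, the same bound holds for $\liminf_TW_T$ on some instance. Finally, $(\rho,\epsilon)$-efficiency gives $\rho(n-\delta)-\epsilon\le1+\delta+(n-1)/L$. Letting $\delta,\epsilon\to0$ bounds $\rho^\star$. ∎

### 7.4 Proof of Theorem 2

We first convert a welfare guarantee into a guarantee for the highest agent. It suffices to treat $0<\epsilon<1/8$: for larger $\epsilon$ the bounds are trivial, and $\epsilon=0$ follows by a limit. Put $\theta=\epsilon^{1/3}$. For $k\in\{0,1,2,3\}$, let *level $k$* be the uniform type on $(\theta^{3-k}/2,\ \theta^{3-k})$.

**Lemma 9.** *Suppose the mechanism is $(\rho,\epsilon)$-efficient, and put $p=\rho-4\theta$. If $\mathbf v$ is a profile of levels in which agent $j$ is strictly highest, then $x_T(j\mid\mathbf v)\ge p-o(1)$.*

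**Proof.** On the support of $\mathbf v$, we have $v_j>\theta^2/2$, and all other values are below $2\theta v_j<v_j$. On such an instance, let $X_T$ be agent $j$'s expected share of the first $T$ rounds. Then $W_T\le v_j(X_T+2\theta)$, so $\liminf_TX_T\ge\rho-\epsilon/v_j-2\theta\ge p$. Now apply Fatou's lemma. ∎

**Proof of Theorem 2.** Take $i=1$, $J=\{2\}$, $z=s_2$, $E=\{1\}$, $B=\{\bot\}$ and $C=\emptyset$. We omit agents $3,\dots,n$ from the notation. Given $\eta>0$, choose $t$ with $M_t(\mathbf b)-M_\infty(\mathbf b)\le\eta$, and let $\beta'=\mathbf b\triangleright_t\mathbf b'$. Lemma 8, and (5) with $\alpha=\mathbf a'$, give
$$x_T(1\mid\mathbf a,\mathbf b)\le x_T(1\mid\mathbf a,\beta')+1-x_T(2\mid\mathbf a',\mathbf b)+\eta+o(1).$$
There is only one item, so Lemma 7 for agent 2 gives
$$x_T(1\mid\mathbf a,\beta')\le1-x_T(2\mid\mathbf a,\beta')=1-x_T(2\mid\mathbf a,\mathbf b')+o(1).$$
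These two inequalities prove (2).

Next let $\mathbf a',\mathbf b,\mathbf a,\mathbf b'$ be levels $0,1,2,3$, with all other agents at level 0. Lemma 9 and (2) give $3p\le2$, which is the bound on $\rho$.

For the last claim, let $\eta>0$ be small. Support $\mathbf a',\mathbf b,\mathbf a,\mathbf b'$ within $\eta$ of $0,\frac13,\frac23,1$ respectively, and the other types within $\eta$ of 0. In each profile of (2), failing to serve the agent counted there loses at least $\frac13-2\eta$. In one of the three profiles, her share has lower limit at most $2/3$. The average of $R_T/T$ over that profile therefore has upper limit at least $\frac13(\frac13-2\eta)$. Since $R_T/T\le1$, the reverse Fatou lemma gives an instance with the same bound. Let $\eta\to0$. ∎

### 7.5 Proof of Theorem 3

The proof of Theorem 2 applies unchanged, so it remains to show that $p\le(2n-1)/n^2$. We first claim that for all type profiles $\mathbf u,\mathbf v,\mathbf w$,
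$$\sum_ix_T(i\mid\mathbf w_i,\mathbf v_{-i})\le1+\sum_ix_T(i\mid\mathbf u_i,\mathbf v_{-i})+o(1). \tag{7}$$

For each $i$, let $J$ contain all other agents, and take $z(\omega)=\omega$, $E=B=\{i\}$ and $C=\emptyset$. Given $\eta>0$, choose one $t$ such that $M_t(\mathbf v_{-i})-M_\infty(\mathbf v_{-i})\le\eta$ for every $i$. Lemma 8 and (5) give
$$x_T(i\mid\mathbf w_i,\mathbf v_{-i})\le x_T(i\mid\mathbf w_i,\ \mathbf v_{-i}\triangleright_t\mathbf w_{-i})+x_T(i\mid\mathbf u_i,\mathbf v_{-i})+\eta+o(1).$$
By Lemma 7, the first term on the right is $x_T(i\mid\mathbf v\triangleright_t\mathbf w)+o(1)$. These quantities refer to the same strategy profile for every $i$, so they sum to at most one. This proves (7).

Let $\mathbf u$ put agent 1 at level 1 and the rest at level 0. For $k\ne1$, obtain $\mathbf v$ from $\mathbf u$ by raising agent $k$ to level 2. Let $\mathbf w$ put everyone at level 3. Then $(\mathbf u_i,\mathbf v_{-i})$ equals $\mathbf v$ for $i\ne k$ and equals $\mathbf u$ for $i=k$. By (7) and Lemma 9,
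$$np\le1+(1-p)+x_T(k\mid\mathbf u)+o(1).$$
Lemma 9 also gives $\sum_{k\ne1}x_T(k\mid\mathbf u)\le1-p+o(1)$. Averaging over $k\neq1$ yields
$$np\le2-p+\frac{1-p}{n-1},$$
which rearranges to $n^2p\le2n-1$. ∎

## 8 Proofs of Results in Section 6

**Notation:** Draw in advance each agent's seed, and the reward she would receive from the item on each round. Call these her *private randomness*.

### 8.1 Feasibility

**Lemma 10.** *We have $P_i\ge c_i$ for $i\ne w$, and $P_w\le\max\{0,c_w-\gamma\}$. A non-leader who demands is flagged. In each selling round, at most one ticket claims the item.*

**Proof.** Let $i\ne w$, so that $r(i)=w$. If $i<w$, the tie rule forces $c_i\le c_w-\gamma\le P_i$. If $i>w$, then $c_i\le c_w\le P_i$. For the leader, either $w<r(w)$ and $c_{r(w)}\le c_w$, or $w>r(w)$ and $c_{r(w)}\le c_w-\gamma$. Both cases give the bound on $P_w$. A non-leader who demands has $\ell_{iq}>P_i\ge c_i$, so she is flagged before the selling rounds begin.

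In the private version, draw (I) has only one ticket. In draws (II) and (III), each non-leader is on the watch list of every ticket except her own. If she claims the item, she is flagged and all other tickets are invalid.

In the announced version, whenever two tickets exist, A belongs to a non-leader who is on the watch list of B. If she claims the item, B is invalid. ∎

### 8.2 Proof of Theorem 4

Fix agent $i$ and the others' strategies. Let $\mathcal F$ be the sigma field generated by $\xi$ and the others' private randomness.

**Lemma 11.** *The following hold for every strategy of agent $i$.*

1. *The variables $r(i)$ and $P_i$ are $\mathcal F$-measurable and do not depend on her strategy.*
2. *She holds at most one ticket. Given $\mathcal F$ and her private randomness, she holds A and B with probabilities that depend only on $n$ and the version.*
3. *There are $\mathcal F$-measurable $Q_A,Q_B\in\mathbb N\cup\{\infty\}$, not depending on her strategy, such that if she holds ticket $K$, it is valid exactly in the brackets $q<Q_K$.*

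**Proof.** Outcomes and prices during the burn-in are fixed. So the others' burn-in reports depend only on their private randomness, which proves 1.

For 2, condition on the leader. With three draws, each agent holds each ticket with probability $1/3$. In the announced version with $n\ge3$, each agent holds A with probability $1/n$. The leader and a given non-leader hold B with respective probabilities
$$\frac{n-1}n\cdot\frac1n\qquad\text{and}\qquad\frac{n-2}{n}\cdot\frac{n-1}{n}\cdot\frac1{n-2}.$$
Both equal $(n-1)/n^2$.

For 3, consider the private version first. For $j\ne i$, let $q_j$ be the first bracket in which $j$ would be flagged if she never received the item in a selling round. In that hypothetical run her allocations and prices are fixed. So $q_j$ is $\mathcal F$-measurable and does not depend on agent $i$.

Suppose that $i$ holds a ticket watching $j$. If it is A, then $j$ is a non-leader, because the leader is $i$ or $r(i)$. If it is B, then either $j$ is a non-leader, or the draw is (III) and $j$ has no ticket. In each case, by Lemma 10, agent $j$ receives nothing in selling rounds before she is flagged. Her observations and reports thus agree with the hypothetical run until that time, and she is first flagged in bracket $q_j$. Take
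$$Q_A=\min_{j\notin\{i,r(i)\}}q_j,\qquad Q_B=\min_{j\ne i}q_j,$$
where an empty minimum is $\infty$.

In the announced version, take $Q_A=\infty$. If $i$ holds B, she wins every selling round until someone else is flagged, whatever she reports. Until then, the others see a fixed sequence of outcomes and pay nothing. Let $Q_B$ be the first bracket in which one of them is flagged when shown that sequence. ∎

**Proof of Theorem 4.** Among the first $T$ rounds, let $e_{iT}$ be the number of burn-in and exploration rounds given to $i$, and let $n_{qT}$ be the number of selling rounds in bracket $q$. These numbers are deterministic. Let $u_K=\max\{v_i-P_i,0\}$ for a paid ticket and $u_K=v_i$ for a free one. Define
$$\bar U=e_{iT}v_i+\sum_qn_{qT}\sum_{K\in\{A,B\}}\mathbb 1(i\text{ holds }K)\,\mathbb 1(q<Q_K)\,u_K\ \ge0 .$$
Under any strategy, her utility is at most $\bar U$. By Lemma 11, $\mathbb E\bar U$ is the same for all her strategies.

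Buying exactly when $\ell_{iq}>P_i$ loses at most $|\ell_{iq}-v_i|$ per round relative to $u_K$. So it suffices to show that, when she is truthful,
$$\sum_qn_{qT}\,\mathbb E|\ell_{iq}-v_i|\le\Gamma_T .$$

Put $\Lambda=\log(8nT^2/\epsilon)>2$. The sample mean in $\ell_{iq}$ has variance at most $\sigma^2/q$. Hence, for $q\le T$,
$$\mathbb E|\ell_{iq}-v_i|\le\frac{\sigma(1+\sqrt{2\Lambda})}{\sqrt q}\le\frac{3\sigma}{\sqrt2}\sqrt{\frac\Lambda q}.$$
Also $n_{qT}\le2n\sqrt q$ and $\sum_qn_{qT}\le T$. Splitting the sum at $q_0=(T/n)^{2/3}$ gives
$$\sum_q\frac{n_{qT}}{\sqrt q}\le2nq_0+\frac T{\sqrt{q_0}}=3n^{1/3}T^{2/3}.$$
Since $9/\sqrt2<7$, the theorem follows. ∎

### 8.3 Proof of Theorem 5

Let everyone be truthful. Let $G$ be the event that, for every agent $i$:

- $v_i$ is at distance more than $\kappa$ from the grid;
- her burn-in mean is within $\kappa$ of $v_i$;
- $\ell_{iq}\le v_i$ for all $q$.

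A union bound and the sub-Gaussian tail inequality give
$$\mathbb P(G^c)\le\frac{2n\kappa}\gamma+2ne^{-N\kappa^2/(2\sigma^2)}+n\sum_{q\ge1}\frac{\epsilon}{8nq^2}\le\frac{3\epsilon}4 .$$

On $G$ we have $c_i-\gamma<v_i<c_i$ for all $i$. So nobody is ever flagged, and $v_w\ge V^\star-\gamma$. If $v_w>0$, then $v_w>P_w$ by Lemma 10. In that case, since $\ell_{wq}\to v_w$ almost surely, the leader demands in all but finitely many brackets. Selling rounds have asymptotic density one. Thus, on $G$, if the leader holds a ticket, the average welfare almost surely has lower limit at least $v_w$. This is also trivially true when $v_w=0$.

Given $\xi$ and all rewards, the leader holds a ticket with probability $\rho=2/3$ under the three draws. Otherwise she does so with probability $\rho=\frac1n+\frac{n-1}{n^2}=\frac{2n-1}{n^2}$. Fatou's lemma now gives
$$\liminf_TW_T\ge\rho\,\mathbb P(G)\max\{V^\star-\gamma,0\}\ge\rho V^\star-\gamma-\mathbb P(G^c)\ge\rho V^\star-\epsilon.\qquad∎$$

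### 8.4 Proof of Proposition 6

Choose a dictator uniformly, once. In bracket $q$, play every outcome once. Then play for $q$ rounds the outcome with the highest mean among the dictator's exploration reports. Charge nothing.

An agent who is not the dictator affects nothing. By the strong law of large numbers and bounded convergence, a truthful dictator $i$ has expected average utility tending to $\max_\omega v_i(s_i(\omega))$, and no strategy earns more. This proves (1). Since values are non-negative,
$$\liminf_TW_T\ge\frac1n\sum_i\max_\omega v_i(s_i(\omega))\ge\frac{V^\star}n.\qquad∎$$

## 9 Conclusion

An anytime mechanism with vanishing incentives to lie must keep listening to its agents, and its allocations then let them react to one another. We have found the exact cost in welfare for general markets and for a single item. In the latter case, the cost depends sharply on whether the winner is disclosed.

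We close with two questions. The first is the optimal fraction when there are several advertising slots. One agent's reports can then change the allocations of many others, so Lemma 11 does not extend directly. The second is the exact worst-case regret per round for a single item. Theorems 2, 4 and 5 place it between $1/9$ and $1/3$.

## References

S. Athey and I. Segal. An efficient dynamic mechanism. *Econometrica*, 2013.

M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 2015.

M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 2014.

D. Bergemann and J. Välimäki. The dynamic pivot mechanism. *Econometrica*, 2010.

N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. *EC*, 2009.

S. Dobzinski, S. Ron and J. Vondrák. On the hardness of dominant strategy mechanism design. *STOC*, 2022. arXiv:2206.00334.

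A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 1977.

K. Kandasamy, J. E. Gonzalez, M. I. Jordan and I. Stoica. VCG mechanism design with unknown agent values under stochastic bandit feedback. *Journal of Machine Learning Research*, 24(53):1–45, 2023. arXiv:2004.08924.

A. Mackenzie and Y. Zhou. Menu mechanisms. *Journal of Economic Theory*, 204:105511, 2022.

H. Nazerzadeh, A. Saberi and R. Vohra. Dynamic cost-per-action mechanisms and applications to online advertising. *WWW*, 2008.

F. V. Qiu. The hardness of dominant strategy mechanism design, revisited. arXiv:2610.06773, 2026.

S. Qiu, B. Lyu, Q. Meng, Z. Wang, Z. Yang and M. I. Jordan. Learning dynamic mechanisms in unknown environments: A reinforcement learning approach. arXiv:2202.12797, 2022.

J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.

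A. Rubinstein, R. R. Saxena, C. Thomas, S. M. Weinberg and J. Zhao. Exponential communication separations between notions of selfishness. *STOC*, 2021.
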